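\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Causal Attention Can Hold Any Pattern:\\ Arbitrary Stable Token Distributions at Fixed Weights}
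\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karagodin, Polyanskiy and Rigollet (2024) conjectured that causal self-attention sends every token to one of two
antipodal points whenever the value matrix has distinct positive eigenvalues. Yi (2026) refuted this with stable
configurations of two and of three tokens. We prove that stable configurations can have any shape. In every dimension
$d\ge2$ and for every $\eps>0$, there is one attention head with constant weights whose hyperbolic sinks approximate
\emph{every} probability measure on the sphere to Wasserstein distance $\eps$. Its value matrix is diagonal with
distinct positive eigenvalues, and its query and key matrices are tied and invertible. Thus the number, positions and
masses of the surviving clusters can all be prescribed, and the tokens can also settle into a nearly uniform cloud.
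These sinks attract the normalized residual update at every step size. The proof builds a sink one token at a time
and uses the sizes of its clusters as the controls of a system that evolves along the sequence. The value matrix in
this construction is close to the identity. A second construction gives arbitrarily many stable clusters for every
value matrix with distinct positive eigenvalues, symmetric or not, so the conjecture fails for each value matrix
that it covers.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard model of a deep transformer treats the tokens as points on a sphere and the layers as time
\citep{geshkovski2023emergence,geshkovski2025mathematical}. Its best-known prediction is that tokens gather in a small
number of clusters. Under a causal mask, \citet{karagodin2024clustering} proved that for the value matrix $V=I$ almost
every sequence ends in one cluster, whatever the queries and keys. They conjectured that if $V$ has distinct positive
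eigenvalues, almost every sequence ends on the two leading unit eigenvectors $\pm\xi$.

\citet{yi2026attention} showed that this is false. A token can rest stably at a point where its own value dynamics
balance the pull of a predecessor. Theorem~3.1 of that paper gives such a two-token sink, and Theorem~5.1 gives a planar
sink with three distinct tokens. To our knowledge, three is the largest number of clusters so far proved stable in the
setting of the conjecture. The examples leave room for a weaker clustering law, in which the number of clusters is
bounded, or most tokens end near eigenvectors, or most tokens end near a plane. So we ask:
\emph{which distributions of tokens can be stable limits of causal attention?}

Up to an arbitrarily small error, all of them can.

\paragraph{Value matrices near the identity: every pattern is stable.} By causality, a stable configuration can be
extended by placing a new token at any stable rest point of the field of its predecessors. When there are several
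clusters, we may choose which one the new token joins. These choices set the cluster sizes, the sizes set the pulls
between clusters, and the pulls displace the tokens that come later.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Arbitrary stable distributions} (Theorem~\ref{thm:main}). For each $d\ge2$ and $\eps>0$, one choice of
weights has hyperbolic sinks whose empirical measures are $\eps$-dense among all probability measures on
$\Sph^{d-1}$. As in Yi's two-token theorem, $V$ is diagonal with distinct positive eigenvalues, $Q=K$ is invertible,
and the sinks persist under the residual update at every step size.
\item \textbf{A control system along the sequence} (Proposition~\ref{prop:move}). As functions of the logarithm of the
token index, the cluster centres can be made to follow an explicit controlled differential equation. One cluster can
pull another whenever the edge between them is the unique shortest path for a quadratic cost.
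\end{itemize}

\paragraph{General value matrices: no bound on the number of clusters.} A shorter argument applies far from the
identity. It prescribes the positions of the clusters, though not their masses.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Many clusters for every value matrix} (Theorem~\ref{thm:every}). For every $V$ with distinct positive
eigenvalues, suitable tied queries and keys give sinks with arbitrarily many clusters. If $V$ is symmetric, the set of
tokens can approximate any closed set that contains $\pm\xi$ and lies on the great circle of the two leading
eigenvectors.
\end{itemize}

\paragraph{Relation to the two-cluster conjecture.} Theorem~\ref{thm:main} excludes each of the weaker laws above as a
statement about all weights. It also shows that the single-cluster theorem for $V=I$ does not extend, uniformly in the
queries and keys, to any neighbourhood of $I$. Theorem~\ref{thm:every} shows that the conjecture cannot be repaired by
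restricting $V$ alone.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the model and shows how to enlarge a cluster.
Section~\ref{sec:main} states the main theorem. Its proof creates clusters in Section~\ref{sec:plant}, sets them in
motion in Section~\ref{sec:move}, and guides them to their targets in Section~\ref{sec:target}.
Section~\ref{sec:every} treats general value matrices, and Section~\ref{sec:discussion} covers limitations and
related work. The score matrix is constructed in Appendix~\ref{app:G}.

\section{Setting and three tools}\label{sec:setting}

Let $d\ge2$, let $A=\beta Q^\T K$ be the score matrix, and let $V$ be the value matrix. For
$X=(x_1,\dots,x_n)\in(\Sph^{d-1})^n$ put
\[
p_{ij}=\frac{e^{x_i^\T Ax_j}}{\sum_{l\le i}e^{x_i^\T Ax_l}}\quad(j\le i),\qquad
h_i=\sum_{j\le i}p_{ij}Vx_j,\qquad \alpha_i=\ip{x_i}{h_i}.
\]
With $\Pp_x=I-xx^\T$, the flow of \citet{karagodin2024clustering} is
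\begin{equation}\tag{CSA}\label{eq:csa}
\dot x_i=\Pp_{x_i}h_i,\qquad i=1,\dots,n.
\end{equation}
The \emph{normalized residual update} with step $s>0$ is $x_i\mapsto(x_i+sh_i)/\norm{x_i+sh_i}$. A matrix is
\emph{Hurwitz} if its eigenvalues have negative real parts. A \emph{hyperbolic sink} is an equilibrium with a Hurwitz
Jacobian; it attracts an open set of initializations. We write $\nu_X=\frac1n\sum_i\delta_{x_i}$, and $W_1$ denotes the
Wasserstein distance for the Euclidean metric.

\begin{lemma}[Diagonal blocks; {\citealp[Lemmas~2.2 and~2.3]{yi2026attention}}]\label{lem:jac}
At an equilibrium, the Jacobian of \eqref{eq:csa} is block lower triangular. Its diagonal blocks are $B_i-\alpha_iI$,
where $B_i$ is the restriction to $x_i^\perp$ of
\begin{equation}\label{eq:block}
\Pp_{x_i}\Big(p_{ii}V+\sum_{j\le i}p_{ij}(Vx_j-h_i)g_{ij}^\T\Big),\qquad g_{ij}=Ax_j\ (j<i),\quad g_{ii}=(A+A^\T)x_i .
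\end{equation}
If all $\alpha_i>0$, the residual update fixes the equilibrium, and its derivative is block lower triangular with
diagonal blocks $(I+sB_i)/(1+s\alpha_i)$.
\end{lemma}

Call an equilibrium a \emph{strong sink} if each $B_i$ has spectral radius less than $\alpha_i$. By the lemma, a strong
sink is a hyperbolic sink and attracts the residual update for every $s>0$. When a token is appended to a sink, only
its own block has to be checked. If all tokens lie in a $V$-invariant subspace $E$, then by \eqref{eq:block} the map
$B_i$ preserves $x_i^\perp\cap E$, and its remaining eigenvalues are those of $p_{ii}V$ on $\R^d/E$. We call these
eigenvalues \emph{transverse}.

From here to the end of Section~\ref{sec:target} we use the weights
\begin{equation}\label{eq:family}
A=\beta G,\qquad V=I+\eta D,\qquad \eta=\beta^{-3},\qquad D=\diag(\mu_1,\dots,\mu_d),\quad \mu_1>\dots>\mu_d,
\end{equation}
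where $G$ is symmetric positive definite. All asymptotics refer to $\beta\to\infty$ with $G$ and $D$ fixed. Write
\[
\ip xy_G=x^\T Gy,\qquad \norm x_G^2=\ip xx_G,\qquad q(x,y)=\norm{x-y}_G^2 .
\]

The tokens will be divided into a bounded number of \emph{groups}, which may be interleaved in the sequence. The
\emph{centre} of a group is the mean of its tokens in $\R^d$. A group is \emph{$L$-tight} if each of its tokens after the
first lies within $L\eta$ of the mean of the earlier tokens of that group. ``Tight'' means $L$-tight for some $L$
independent of $\beta$. The error terms in the next two lemmas are uniform in the sizes and positions of the groups.

\begin{lemma}[A tight group acts as a point]\label{lem:tight}
Let $x_1,\dots,x_N$ be an $L$-tight group with centre $c$, and let $\bar x_j$ be the mean of its first $j$ tokens. Then
\begin{equation}\label{eq:slow}
\norm{\bar x_j-c}\le L\eta\log(N/j),\qquad \norm{x_j-c}\le L\eta\log(eN/j),
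\end{equation}
\begin{equation}\label{eq:moment}
\frac1N\sum_j\norm{x_j-c}^2e^{\beta\norm G\norm{x_j-c}}=O(\eta^2).
\end{equation}
In particular $\norm c=1-O(\eta^2)$. Uniformly in $x\in\Sph^{d-1}$,
\[
\sum_je^{\beta\ip x{x_j}_G}=Ne^{\beta\ip xc_G}(1+o(\eta)),\qquad
\sum_je^{\beta\ip x{x_j}_G}x_j=Ne^{\beta\ip xc_G}(c+o(\eta)).
\]
\end{lemma}

\begin{proof}
We have $\norm{\bar x_{j+1}-\bar x_j}\le L\eta/(j+1)$ and $\norm{x_j-\bar x_j}\le L\eta$, which give \eqref{eq:slow}. For
large $\beta$ the exponential in \eqref{eq:moment} is therefore at most $(eN/j)^{1/2}$. So \eqref{eq:moment} follows from
$\int_0^1t^{-1/2}\log^2(e/t)\,dt<\infty$. The variance of the group equals $1-\norm c^2$. Finally, put
$t_j=\beta\ip x{x_j-c}_G$ and expand $e^{t_j}=1+t_j+O(t_j^2e^{\abs{t_j}})$. Both $t_j$ and $x_j-c$ have mean zero, so by
\eqref{eq:moment} the errors in the last two formulas are $O(\beta^2\eta^2)=o(\eta)$.
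\end{proof}

For groups with sizes $N_k$ and centres $c_k$, define the \emph{level} $\omega_k$ of group $k$ and the \emph{pull}
$\kappa_{kl}$ of group $l$ on group $k$ by
\begin{equation}\label{eq:pull}
\omega_k=\frac2\beta\log N_k+\norm{c_k}_G^2,\qquad
\kappa_{kl}=\frac{N_l}{N_k}e^{\beta\ip{c_k}{c_l-c_k}_G}=\exp\Big(\frac\beta2\big[\omega_l-\omega_k-q(c_k,c_l)\big]\Big).
\end{equation}

\begin{lemma}[Enlarging a group]\label{lem:grow}
Fix $U>0$ and $L\ge2\norm D+U+1$, and let $\beta$ be large. Suppose a strong sink consists of $L$-tight groups, and
group $k$ satisfies $\sum_{l\ne k}\kappa_{kl}\le U\eta$. Then a token $x$ can be appended to the sequence and assigned to
group $k$ so that the result is again a strong sink of $L$-tight groups, with
\begin{equation}\label{eq:step}
x-c_k=\eta w+o(\eta),\qquad w=\Pp_{c_k}\Big(\big(1+\tfrac1{N_k}\big)Dc_k+\sum_{l\ne k}\frac{\kappa_{kl}}\eta c_l\Big).
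\end{equation}
If the earlier tokens lie in a $D$-invariant subspace $E$, we can take $x\in E$.
\end{lemma}

\begin{proof}
Let $x$ range over the cap of radius $L\eta$ around $c_k/\norm{c_k}$ in $\Sph^{d-1}\cap E$. We have $\beta\eta\to0$, so by
Lemma~\ref{lem:tight} the field acting on a new token at $x$ is a positive multiple of
\[
\Pp_x\Big(Vc_k+o(\eta)+\frac{1+o(1)}{N_k}Vx+\sum_{l\ne k}\kappa_{kl}(c_l+o(1))\Big)=c_k-x+\eta w+o(\eta).
\]
Here we used $\Pp_xVx=\eta\Pp_xDx$ and $\Pp_xc_k=c_k-x+O(\eta^2)$. The field is tangent to $\Sph^{d-1}\cap E$. Since
$\norm w\le L-1$, it points inwards on the boundary of the cap, so it has a zero in the cap. (If $\dim E=1$, the cap is
a single point and the field vanishes there.) This zero satisfies \eqref{eq:step}, and so tightness is preserved.

Let $i$ be the index of the new token. By \eqref{eq:moment} and the bound on the pulls,
$\sum_jp_{ij}\norm{x_j-c_k}=O(\eta)$. Hence $\alpha_i=1+o(1)$, and the sum in \eqref{eq:block} is $O(\beta\eta)$. Thus
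$B_i=p_{ii}I+o(1)$, where $p_{ii}\le\frac12+o(1)$.
\end{proof}

For distinct points $y_1,\dots,y_M$, call $\omega\in\R^M$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\omega_l-\omega_k<q(y_k,y_l)\qquad\text{for all }k\ne l .
\end{equation}
The admissible vectors form an open convex set that contains the constant vectors. If the centres and levels satisfy
\eqref{eq:adm} with a fixed margin, then all pulls are exponentially small in $\beta$, and any group can be enlarged.

\section{Attention can hold tokens in any pattern}\label{sec:main}

\begin{theorem}[Arbitrary stable distributions]\label{thm:main}
For every $d\ge2$ there is a symmetric positive definite matrix $G$ with the following property. Let
$D=\diag(\mu_1,\dots,\mu_d)$ with $\mu_1>\dots>\mu_d$, and let $\eps>0$. There is $\beta_0$ such that for every
$\beta\ge\beta_0$ and every Borel probability measure $\nu$ on $\Sph^{d-1}$, the flow \eqref{eq:csa} with
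\[
A=\beta G,\qquad V=I+\beta^{-3}D
\]
has, for some sequence length $n$, a hyperbolic sink $X$ with $W_1(\nu_X,\nu)<\eps$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item $V$ has $d$ distinct positive eigenvalues, and $A=\beta Q^\T K$ with $Q=K=G^{1/2}$ invertible.
\item (All long sequences.) There is $n_0$ such that for every $n\ge n_0$ and every $\nu$, such a sink with exactly $n$
tokens exists for some $\beta\ge\beta_0$.
\item (Discrete updates.) These sinks are attracting fixed points of the normalized residual update for every step
$s>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the theorem]
The weights are chosen before $\nu$. For $\nu=\sum_k\pi_k\delta_{z_k}$ we get an open set of initializations from which a
fraction close to $\pi_k$ of the tokens ends near $z_k$. So there can be any number of clusters of nearly equal mass
already on the circle, and exponentially many in $d$ that are pairwise at least $60^\circ$ apart. For the uniform
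measure we get a stable limit in which the tokens are spread over the whole sphere. By an orthogonal change of
variables, $D$ may be any symmetric matrix with simple spectrum, with $G$ rotated accordingly.
\end{remark}

We now list the properties of $G$ that the proof uses. Give the edge between two points $x,y$ the \emph{cost} $q(x,y)$,
and give a walk the sum of the costs of its edges. In a finite set of points, an edge is \emph{direct} if every other
path between its endpoints costs strictly more. Since $q$ is a squared distance, not every edge is direct. Put
\[
Z=\{\pm e_1,\dots,\pm e_d\},\qquad e_\ast=(e_{d-1}+e_d)/\sqrt2 .
\]

\begin{lemma}[The score matrix]\label{lem:G}
For every $d\ge2$ there is a symmetric positive definite $G$ such that:
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3em,itemsep=1pt]
\item For $l<k$, both $G_{kl}$ and $G_{kk}-G_{kl}$ are positive, and the latter is strictly increasing in $k$. For $l<d$
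we have $G_{1d}<G_{1l}<2G_{1d}$.
\item For $1\le r<k\le d$, the $r$-th leading principal minor of $M^{(k)}=(G_{lj}-2G_{kj})_{l,j<k}$ has sign $(-1)^r$.
\item For $k\ge2$, the levels $\omega(\pm e_l)=q(e_k,e_l)$ are admissible for the points $\pm e_l$, $l<k$.
\item Let $(a,b)$ be $(e_{d-1},e_d)$ or $(e_d,e_{d-1})$, and let $x(t)=b\cos t+a\sin t$ for $0\le t\le\pi/2$. For some
$c>0$,
\[
\ip{x(t)-b}{a}_G\ge ct,\qquad \ip{x(t)-b}{x'(t)}_G\ge ct .
\]
Every walk from $x(t)$ to $b$ through points of $Z$ that visits $Z\setminus\{a,b\}$ costs more than $q(x(t),b)$.
\item The edges from $e_d$ to $\pm e_l$, $l<d$, are direct in $Z$. The edges from $e_\ast$ to $e_{d-1}$, to $e_d$ and to
$\pm e_l$, $l\le d-2$, are direct in $Z\cup\{e_\ast\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:G}. We fix this $G$. Properties (G1)--(G3) serve to create groups, and (G4)--(G5)
serve to route them.

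A \emph{pattern} is a tuple $Y=(y_1,\dots,y_M)$ of distinct points of $\Sph^{d-1}$, independent of $\beta$. It is
\emph{realizable} if for all large $\beta$ there is a strong sink consisting of $M$ tight groups such that, for all
$k,l$,
\[
c_k\to y_k,\qquad \omega_k-\omega_l\to0,\qquad \eta\log N_k\to T_0
\]
for some finite $T_0\ge0$. A pattern is \emph{attainable} if it is a limit of realizable patterns. A pattern that is a
limit of attainable patterns is itself attainable.

\section{Self-attention starts new clusters}\label{sec:plant}

The first token of a new group is held in place by the balance that \citet{yi2026attention} found in the plane. Near
$e_k$ its own value dynamics have $k-1$ expanding directions, and we stabilize all of them with the pulls of $k-1$
earlier groups. Let $E_k=\operatorname{span}(e_1,\dots,e_k)$. Say that a group \emph{sits at} $y$ if all its tokens are
within $o(1/\beta)$ of $y$.

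\begin{lemma}[Planting a token]\label{lem:plant}
Suppose a strong sink contained in $E_k$ consists of groups sitting at fixed points $y_l$. Let $x\in E_k$ be a fixed
unit vector, and assume that
\[
\eta^{-1}N_le^{\beta\ip x{y_l-x}_G}\to w_l\in[0,\infty),\qquad Dx+\sum_lw_ly_l=\mu_kx .
\]
Assume also that $H=\sum_lw_l\Pp_xy_l\,(y_l-2x)^\T G$ is Hurwitz on $x^\perp\cap E_k$. Then for large $\beta$ a token
$x+o(1/\beta)$ in $E_k$ can be appended so that the result is a strong sink.
\end{lemma}

\begin{proof}
Use the chart $\tilde x=(x+v/\beta)/\norm{x+v/\beta}$, where $v\in x^\perp\cap E_k$ and $\norm v\le1$. For a token $x_j$ of
group $l$,
\[
\beta\ip{\tilde x}{x_j-\tilde x}_G=\beta\ip x{y_l-x}_G+\ip v{y_l-2x}_G+o(1)
\]
in $C^1$ as a function of $v$. Let $p=1-O(\eta)$ be the weight that the new token gives to itself. In the chart, its
field divided by $\beta\eta p$ converges in $C^1$ to
\[
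F(v)=\Pp_x\Big(Dx+\sum_lw_le^{\ip v{y_l-2x}_G}y_l\Big).
\]
We have $F(0)=0$, and $F'(0)=H$ is invertible. So the field has a zero at some $v=o(1)$, with Jacobian
$\beta\eta(H+o(1))$ along $E_k$. At this zero,
\[
\alpha/p=1+\eta\Big\langle x,Dx+\sum_lw_ly_l\Big\rangle+o(\eta)=1+\eta\mu_k+o(\eta).
\]
The eigenvalues of the new block $B$ along $E_k$ are $\alpha+\beta\eta(\lambda+o(1))$, with $\lambda$ an eigenvalue of $H$.
They have modulus less than $\alpha$ because $\operatorname{Re}\lambda<0$ and $\beta\eta\to0$. The transverse eigenvalues
are $p(1+\eta\mu_j)$ for $j>k$, and they lie in $(0,\alpha)$.
\end{proof}

\begin{proposition}[A starting pattern]\label{prop:start}
For every $m\ge1$ and $\rho>0$ there is a realizable pattern consisting of one point within $\rho$ of each of
$\pm e_1,\dots,\pm e_{d-1}$, and $m$ points within $\rho$ of each of $\pm e_d$.
\end{proposition}

\begin{proof}
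\emph{Stable weights.} For small $\zeta>0$, each matrix $\diag(1,\zeta,\dots,\zeta^{k-2})M^{(k)}$ is Hurwitz. This is the
diagonal stabilization of \citet{fisher1958}, and we recall the argument. Let $\Delta_r$ be the leading minors of
$M^{(k)}$, with $\Delta_0=1$. The number $\zeta^{r-1}\lambda$ is an eigenvalue exactly when
$\det\big(M^{(k)}-\lambda\diag(\zeta^{r-l})_{l<k}\big)=0$. Multiply each row $l>r$ by $\zeta^{l-r}$ and let $\zeta\to0$. The
determinant tends to $(-\lambda)^{k-1-r}(\Delta_r-\lambda\Delta_{r-1})$. So for each $r<k$ there is an eigenvalue
asymptotic to $\zeta^{r-1}\Delta_r/\Delta_{r-1}$, which is negative by (G2).

\emph{The points.} Fix a small $\zeta$ and then a small $\theta>0$. Put $y_1=e_1$. For $2\le r\le d+m-1$ and
$k=\min(r,d)$, define
\[
v_k=-\sum_{l<k}\zeta^{l-1}(D-\mu_kI)^{-1}y_l\in E_{k-1},\qquad y_r=\frac{e_k+\theta v_k/r}{\norm{e_k+\theta v_k/r}}\in E_k,
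\]
where the inverse is taken on $E_{k-1}$. Then $y_r\to e_k$ as $\theta\to0$. The point $x=y_r$ satisfies
\[
Dx+\sum_{l<k}w_ly_l=\mu_kx,\qquad w_l=\frac{\theta\zeta^{l-1}}{r\norm{e_k+\theta v_k/r}} .
\]
For the corresponding map $H$, the quotient $H/w_1$ tends to $\diag(\zeta^{l-1})M^{(k)}$ as $\theta\to0$. So $H$ is
Hurwitz.

The points $y_d,\dots,y_{d+m-1}$ advance along a short arc near $e_d$. Its direction is close to $e_1$, because
$-v_d=e_1/(\mu_1-\mu_d)+O(\zeta)$. At $x=e_d$, the derivatives of $\norm x_G^2$, $\ip x{x-e_l}_G$ and $q(x,e_l)$ in the
direction $e_1$ are $2G_{1d}$, $2G_{1d}-G_{1l}$ and $2(G_{1d}-G_{1l})$. At $x=e_k$ we have
$\ip x{x-e_l}_G=G_{kk}-G_{kl}$. Hence (G1) gives the following for each $l<d$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item For $r>l$, the number $\ip{y_r}{y_r-y_l}_G$ is positive and strictly increasing in $r$, and
$q(y_r,y_l)<q(y_r,-y_l)$.
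\item For $r\ge d$, the norm $\norm{y_r}_G$ is strictly increasing in $r$, and $q(y_r,y_l)$ is strictly decreasing.
\end{enumerate}

\emph{Raising levels.} Suppose the groups sit at fixed points and their levels tend to an admissible vector $\omega$.
Then they can be enlarged to any prescribed sizes whose levels tend to an admissible vector $\omega'$ that is larger in
every coordinate. Indeed, we follow the segment from $\omega$ to $\omega'$ in small steps. By convexity,
\eqref{eq:adm} holds with a fixed margin throughout, so Lemma~\ref{lem:grow} applies. Since $\log N_k=O(\beta)$,
\eqref{eq:slow} keeps each group within $O(\beta^{-2})$ of its first token. So the groups still sit at the same points.

\emph{The sink.} Start with the tokens $e_1,-e_1$, which form an equilibrium. Let $\lambda_j=1+\eta\mu_j$. By
\eqref{eq:block}, the eigenvalues of $B_1$ and $B_2$ are $\lambda_j$ and $p_{22}\lambda_j$ for $j\ge2$. Also
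$\alpha_1=\lambda_1$ and $\alpha_2=(p_{22}-p_{21})\lambda_1$. Since $p_{21}=o(\eta)$, this is a strong sink. Its two levels
are equal.

Suppose that groups sitting at $\pm y_1,\dots,\pm y_{r-1}$ have been built inside $E_{\min(r-1,d)}$. Let $x=y_r$ and
$k=\min(r,d)$. For $l<k$, prescribe the size $\lceil\eta w_le^{\beta\ip x{x-y_l}_G}\rceil$ for the groups at $\pm y_l$.
Prescribe sizes for the other groups so that the limiting levels are
\[
\omega(\pm y_l)=\norm x_G^2+q(x,y_l)\quad(l<k),\qquad \omega(\pm y_j)=\norm x_G^2\quad(d\le j<r).
\]
These levels are admissible. Among points of the first kind this follows from (G3). Points of the second kind have
equal levels. Between the two kinds it follows from $0<q(x,y_l)<q(y_j,y_l)<q(y_j,-y_l)$. By (a) and (b), each level
exceeds the one prescribed at the previous step, if any, and exceeds the level of a single token at the same point.
So we can raise the groups to these sizes.

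Now apply Lemma~\ref{lem:plant} at $x$. The groups at $y_l$, $l<k$, have the required limits $w_l$. For a group at any
other point $y$ the limit is $0$, because $\omega(y)<\norm x_G^2+q(x,y)$. The lemma then applies at $-x$ in the same way.
The two new groups feel total pulls $O(\eta)$, and this remains true as they grow at equal rates. By
Lemma~\ref{lem:grow} we raise their levels by a small fixed amount, staying below the values prescribed at the next
step. The only inequalities in \eqref{eq:adm} that failed in the limit were the equalities
$\omega(\sigma y_l)-\omega(\sigma x)=q(x,y_l)$ for $\sigma=\pm1$ and $l<k$. These become strict, so the levels are
admissible again and the induction continues.

After the last step, raise all levels to a common constant. This realizes the pattern of all points $\pm y_r$, with
$T_0=0$.
\end{proof}

\section{Cluster sizes move clusters}\label{sec:move}

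By \eqref{eq:step}, a centre moves at speed $O(\eta)$ per unit of $\log N_k$. We now let $\log N_k$ grow by an amount of
order $1/\eta$. No token moves once it has been placed. A centre moves because the newer tokens outnumber the older ones.

\begin{proposition}[The control system]\label{prop:move}
Fix $i\ne j$ and $u\ge0$. Let $Y(s)$, $0\le s\le T$, be a path of patterns that solves
\begin{equation}\label{eq:control}
y_k'=\Pp_{y_k}\big(Dy_k+u\,\one_{k=i}\,y_j\big),\qquad k=1,\dots,M .
\end{equation}
If $u>0$, assume that the edge $(y_i,y_j)$ is direct in $Y(s)$ for all $s$. If $Y(0)$ is realizable, then so is $Y(T)$.
\end{proposition}

\begin{proof}
\emph{Levels that select one pull.} Let $u>0$, and take any pattern on the path. Lower the cost of every edge other
than $\{y_i,y_j\}$ by a constant so small that costs stay positive and this edge stays direct. Let $\omega_k^\circ$ be the
resulting shortest-path distance from $y_i$ to $y_k$. Then $\omega_i^\circ=0$ and $\omega_j^\circ=q(y_i,y_j)$. By the
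triangle inequality, \eqref{eq:adm} holds for every ordered pair $(k,l)\ne(i,j)$. For nearby tuples
$c=(c_1,\dots,c_M)$, redefine $\omega^\circ_j=q(c_i,c_j)$ and keep the other coordinates. The strict inequalities
persist. After dividing $[0,T]$ into finitely many intervals, we may assume that they hold with a fixed margin on a
neighbourhood of the whole path. Put
\[
f_k(c)=\frac\beta2\,\omega_k^\circ(c)+\one_{k=j}\log(u\eta).
\]
If $u=0$, put $f_k=0$. In both cases $f_k$ and its gradient are $O(\beta)$.

\emph{A schedule for the sizes.} Start from sinks that realize $Y(0)$, and let
$t_0=\frac\beta2\max_k\omega_k+\sqrt\beta$. Starting at $t_0$, let $\chi(t)$ rise linearly from $0$ to $1$ over an interval
of length $\beta^2$, equal $1$ over an interval of length $T/\eta$, and fall linearly to $0$ over an interval of length
$\beta^2$. In round $r=0,1,\dots$, put $t=t_0+r\beta^{-1/2}$ and enlarge each group $k$ to the size
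\begin{equation}\label{eq:schedule}
\Big\lceil\exp\Big(t+\chi(t)f_k(c)-\frac\beta2\norm{c_k}_G^2\Big)\Big\rceil,
\end{equation}
where $c$ denotes the centres at the start of the round. Stop when $\chi$ has returned to $0$.

We check that Lemma~\ref{lem:grow} applies to every token, with $U=2u+1$ and a fixed $L$, as long as $c$ stays in the
chosen neighbourhood. In round $0$, each $\log N_k$ increases by at least $\sqrt\beta$ and by at most $o(\beta)$. The levels
stay within $o(1)$ of each other, so the pulls are exponentially small. By \eqref{eq:slow}, the centres move by
$o(\beta^{-2})$.

Suppose the centres moved by $o(\beta^{-2})$ in the previous round. Then the exponent in \eqref{eq:schedule} has
increased by
\[
\beta^{-1/2}+O(\beta^{-3/2})+o(\beta^{-1}),
\]
where the error terms come from the changes of $\chi$ and of $c$. Rounding is negligible, as $N_k\ge e^{\sqrt\beta}$. So
the current round asks us to increase each $\log N_k$ by $(1+o(1))\beta^{-1/2}$. By induction over its tokens and
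\eqref{eq:slow}, the centres move by $O(\eta\beta^{-1/2})$ during the round. Hence
$\frac\beta2\omega_k=t+\chi f_k(c)+o(1)$ throughout it. By \eqref{eq:pull}, all pulls are exponentially small, except that
for $u>0$
\[
\kappa_{ij}=(1+o(1))\,(u\eta)^\chi\,e^{-(1-\chi)\beta q(c_i,c_j)/2}\le2u\eta .
\]
This closes the induction.

\emph{The motion of the centres.} Appending $x$ to group $k$ changes $c_k$ by $(x-c_k)/(N_k+1)$. While $\chi=1$ we have
$\kappa_{ij}/\eta=u+o(1)$. By \eqref{eq:step}, each such round changes $c$ by $\eta\beta^{-1/2}(F(c)+o(1))$, where $F$ is
the vector field in \eqref{eq:control} and the error is uniform over the rounds. This is an Euler scheme of total
duration $T+o(1)$. During the rise and the fall of $\chi$, the centres move by $O(\eta\beta^2)=o(1)$. By Gronwall's
inequality, the centres follow $Y(s)$ with error $o(1)$. In particular they never leave the neighbourhood. At the end
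$\chi=0$, so the levels differ by $o(1)$. Each $\eta\log N_k$ has increased by $T+o(1)$.
\end{proof}

\begin{corollary}[Two moves]\label{cor:moves}
Each of the following moves turns an attainable pattern into an attainable pattern.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \emph{Drift:} apply $\Phi_T(y)=e^{TD}y/\norm{e^{TD}y}$ to all points, for any $T\ge0$.
\item \emph{Pull:} move one point $y_i$ part of the way along the shorter arc to another point $y_j\ne-y_i$, provided the
points stay distinct and the edge $(y_i,y_j)$ is direct throughout.
\end{itemize}
\end{corollary}

\begin{proof}
Drift is the case $u=0$, together with continuity of $\Phi_T$. For a pull, rescale time in \eqref{eq:control} by $u$ and
let $u\to\infty$. The limit equation is $y_i'=\Pp_{y_i}y_j$, with all other points at rest. Distinctness and directness
are open conditions. So Proposition~\ref{prop:move} applies for large fixed $u$ and for realizable initial patterns
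close to the given one. The resulting patterns approximate the pulled pattern.
\end{proof}

\section{Every target can be reached}\label{sec:target}

A pull can be blocked by other points, since they may offer a cheaper path. We avoid this by running the drift
backwards from the targets. They then line up near $\pm e_d$, and points on such a line can be placed one behind the
other.

Fix $m$. All patterns in this section have $2(d+m-1)$ points, and $\rho>0$ is sufficiently small in terms of $d$ and
$m$. The points of a pattern within $\rho$ of a vertex $v\in Z$ form the \emph{station} at $v$. Since $q$ and $Z$ are
invariant under $x\mapsto-x$, the next two lemmas also hold with all vectors negated.

\begin{lemma}[Steering one point]\label{lem:steer}
Let $x_0\in\{e_d,e_\ast\}$. Suppose an attainable pattern consists of a point $x=x_0+O(\rho)$ and of nonempty stations at
all vertices of $Z\setminus\{x_0\}$. Then replacing $x$ by any unit vector $z=x_0+O(\rho)$ gives an attainable pattern.
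\end{lemma}

\begin{proof}
Place the moving point at any $x'=x_0+O(\rho)$. Let $v$ be one of the vertices joined to $x_0$ in (G5), and let $y$
minimize $q(x',y)$ in the station at $v$. We claim that $(x',y)$ is direct. Another path whose intermediate points lie
in this station pays at least $q(x',y)$ on its first edge, and it has a further edge. A path that visits a different
station costs more than $q(x',y)$ by (G5), for small $\rho$.

The projections of these vertices $v$ positively span $x_0^\perp$. So the vectors $\Pp_{x'}y$ positively span the tangent
space at $x'$. If $x'\ne z$, a short pull therefore brings $x'$ closer to $z$. The positions $x'$ with
$\norm{x'-z}\le\norm{x-z}$ that give attainable patterns form a nonempty compact set. Its point closest to $z$ must be $z$.
\end{proof}

Let $(a,b)$ be as in (G4). Distinct unit vectors $z_1,\dots,z_r$ within $\rho$ of $b$ form a \emph{row at $b$ facing $a$}
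if $(z_j-z_i)/\norm{z_j-z_i}$ is within $\rho$ of $a$ whenever $i<j$.

\begin{lemma}[Extending a row]\label{lem:row}
Let $z_1,\dots,z_r$, $r\ge2$, be a row at $b$ facing $a$. Suppose an attainable pattern consists of nonempty stations at
all vertices of $Z$. Suppose the station at $b$ is $\{z_1,\dots,z_{r-1}\}$ and the station at $a$ has at least two points.
Then moving a suitable point of the station at $a$ to $z_r$ gives an attainable pattern.
\end{lemma}

\begin{proof}
Put $z=z_{r-1}$. Call an arc of a great circle \emph{good} if it starts at $z$ in a direction $a+O(\rho)$ and has length at
most $\pi/2+O(\rho)$. Every point of the station at $a$ lies on a good arc. After division by $t$, the left sides of the
inequalities in (G4) extend continuously to $t=0$ and depend continuously on the arc. So for small $\rho$, the cost
$q(x,z)$ is strictly increasing along each good arc, and $\ip{x-z}a_G\ge\frac c2\norm{x-z}$ on it. By the row condition,
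$\ip{x-z}{z-z_i}_G\ge0$ for $i<r-1$. Hence
\begin{equation}\label{eq:front}
q(x,z_i)>q(x,z)\qquad\text{for $i<r-1$ and all $x$ on good arcs.}
\end{equation}

Suppose the moving point $x\ne z$ lies on a good arc, and $q(x,z)\le q(y,z)$ for all remaining points $y$ of the station
at $a$. We claim that $(x,z)$ is direct. A path that visits a station other than those at $a$ and $b$ costs more, by
(G4). Any other path first reaches $\{z_1,\dots,z_{r-1}\}$ from $x$ or from such a point $y$. By \eqref{eq:front}, that
edge alone costs at least $q(x,z)$. This proves the claim.

Choose a point of the station at $a$ that minimizes $q(\cdot,z)$. Pull it towards $z$ until its spherical distance from
$z$ is $\pi/4$. Its cost to $z$ decreases strictly, so it meets no other point and the claim applies throughout. It is now
at $e_\ast+O(\rho)$. The arc of length $\pi/4$ that starts at $z$ and passes through $z_r$ is good, and its endpoint is also
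$e_\ast+O(\rho)$. Move the point to this endpoint by Lemma~\ref{lem:steer}. Then pull it towards $z$, using the claim and
\eqref{eq:front} again, and stop at $z_r$.
\end{proof}

\begin{proposition}[Placement]\label{prop:place}
Let $F\subset\Sph^{d-1}$ have $m$ points in each of the open hemispheres $\pm\ip z{e_d}>0$ and no other points. Suppose the
ratios $\ip z{e_{d-1}}/\ip z{e_d}$, $z\in F$, are distinct. Then some attainable pattern contains $F$.
\end{proposition}

\begin{proof}
In the coordinates $\ip z{e_l}/\ip z{e_d}$, $l<d$, the map $\Phi_{-T}$ multiplies coordinate $l$ by
$e^{-(\mu_l-\mu_d)T}$. All coordinates decay, and coordinate $d-1$ decays most slowly. Order the upper points of $F$ by
increasing ratio. For large $T$, their images under $\Phi_{-T}$ form a row $z_1,\dots,z_m$ at $e_d$ facing $e_{d-1}$.
Likewise, the images of the lower points form a row at $-e_d$ facing $-e_{d-1}$.

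Start from the pattern of Proposition~\ref{prop:start} with radius $\rho/4$. Its single point near $e_{d-1}$ is the first
point of some row of length $m$ at $e_{d-1}$ facing $e_d$. Fill this row by Lemma~\ref{lem:row}, using $m-1$ points from
the station at $e_d$. Steer the one point left near $e_d$ to $z_1$ by Lemma~\ref{lem:steer}. Now use Lemma~\ref{lem:row}
in the opposite direction to place points at $z_2,\dots,z_m$. Repeat these steps at $-e_{d-1}$ and $-e_d$. Finally apply
the drift $\Phi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The space of probability measures on $\Sph^{d-1}$ is compact for $W_1$. So it has a finite $\eps/2$-net consisting of
measures $\nu=\sum_{k\le2m}\pi_k\delta_{z_k}$, with all $\pi_k>0$ and with support as in Proposition~\ref{prop:place}. It
suffices to approximate each of these within $\eps/2$, for all large $\beta$ and, in part~(ii), for all large $n$.

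\emph{Positions and length.} By Proposition~\ref{prop:place}, there is a realizable pattern with
$\norm{y_k-z_k}<\eps/4$ for $k\le2m$. Let $T_0$ be its limit of $\eta\log N_k$. Choose $s_0>0$ so small that
$\norm{\Phi_{s_0}(y_k)-z_k}<\eps/4$ for $k\le2m$, and put
\[
n=\big\lceil\exp\big((T_0+s_0)\beta^3\big)\big\rceil .
\]
As $\beta$ runs through the large reals, $n$ takes every large integer value. Run the schedule \eqref{eq:schedule} with
$u=0$, and stop after the last round with $t\le\log n-\beta$. This corresponds to a drift of duration $s_0+o(1)$. The
centres are now $\hat c_k=\Phi_{s_0}(y_k)+o(1)$, the levels differ by $o(1)$, and every size is $O(ne^{-\beta})$.

\emph{Masses.} Add no more tokens to the groups with $k>2m$. For $k\le2m$, choose integers $n_k=(\pi_k+o(1))n$ so that the
total over all groups is exactly $n$. Continue to increase $t$, now in unit steps, and enlarge group $k\le2m$ to the size
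\[
\min\Big\{n_k,\ \Big\lceil\exp\Big(t-\frac\beta2\norm{\hat c_k}_G^2\Big)\Big\rceil\Big\}.
\]
After $O(\beta)$ steps these sizes equal $n_k$. By \eqref{eq:slow}, the centres move by $O(\beta^{-2})$ in this phase. A
group that is still growing has a level within $o(1)$ of the largest level. So the pulls on it are exponentially small,
and Lemma~\ref{lem:grow} applies. No condition is needed on a group that has stopped growing, because its tokens do not
see later ones.

We obtain a strong sink $X$ with $n$ tokens. By \eqref{eq:moment}, the mean distance from the tokens of a group to its
centre is $O(\eta)$. Hence $W_1(\nu_X,\nu)\le\eps/4+o(1)$. This proves the main statement and (ii). Part (iii) holds
because $X$ is a strong sink, and (i) is clear for large $\beta$.
\end{proof}

\section{Every value matrix admits many clusters}\label{sec:every}

We now leave the family \eqref{eq:family}. Let $V$ be any real matrix with eigenvalues
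$\lambda_1>\dots>\lambda_d>0$. Let $\xi$ and $\xi'$ be right and left eigenvectors for $\lambda_1$, with
$\norm\xi=\ip{\xi'}\xi=1$. Let $E$ be the plane spanned by the eigenvectors for $\lambda_1$ and $\lambda_2$, and let $\Gamma$
be the closure of
\[
\{z\in E\cap\Sph^{d-1}:\ip\xi z\ip{\xi'}z>0\}.
\]
This is a union of two opposite arcs with $\pm\xi$ in their interiors. If $V$ is symmetric, $\Gamma$ is the whole circle
$E\cap\Sph^{d-1}$.

\begin{theorem}[Prescribed clusters for every value matrix]\label{thm:every}
For every closed set $F\subset\Gamma$ and every $\eps>0$, there are a symmetric positive definite $A$, a length $n$, and
a hyperbolic sink of \eqref{eq:csa} whose set of tokens is within Hausdorff distance $\eps$ of $F\cup\{\pm\xi\}$. In
particular, for every such $V$, Conjecture~1 of \citet{karagodin2024clustering} fails for some invertible $Q=K$.
\end{theorem}

\begin{proof}
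By approximation, we may assume that $F=\{z_1,\dots,z_m\}$, that $\ip\xi{z_r}\ip{\xi'}{z_r}>0$, and that the numbers
$a_r=\abs{\ip\xi{z_r}}\in(0,1)$ are strictly decreasing. Put $b_r=1-a_r^2$. Choose $\Lambda$ with $2\Lambda a_r>1$ and
$\Lambda(b_{r+1}-b_r)>2$ for all $r$. In this proof, $G=I+\Lambda\Pp_\xi$ and $A=\beta G$ with $\beta$ large. All tokens
will lie on the circle $E\cap\Sph^{d-1}$. There will be one token at $z_r+o(1/\beta)$ for each $r$. There will also be two
polar groups of sizes $N_\pm$, within angle $e^{-c\beta}$ of $\pm\xi$, where $c>0$ is small and fixed.

\emph{Enlarging a polar group.} Suppose $\abs{\log(N_++1)-\log(N_-+1)}\le(1+a_1+o(1))\beta$. A new token within angle
$e^{-c\beta}$ of a pole has score $\beta+o(1)$ with itself and with the group at that pole. Its score is $-\beta+o(1)$ with
the opposite group, and at most $a_1\beta+o(1)$ with the remaining tokens. The last two kinds therefore have total weight
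$O(e^{-2c\beta})$, for small $c$.

On the circle, the map $x\mapsto Vx/\norm{Vx}$ fixes the poles with derivative $\lambda_2/\lambda_1\in(0,1)$. So at both ends
of the arc of radius $e^{-c\beta}$, the self-term and the nearby group give an inward field of order $e^{-c\beta}$. This
dominates the other terms, and the field has a zero in the arc. By \eqref{eq:block}, the Jacobian block at this zero has
eigenvalues $p\lambda_j-\lambda_1+o(1)$ for $j\ge2$, where $p\le1$ is the self-weight. So it is Hurwitz. The argument
also applies when the group is still empty.

\emph{Planting a token near $z_r$.} Take $r=1,\dots,m$ in turn. Write $z,a,b$ for $z_r,a_r,b_r$, and put
$\sigma=-\operatorname{sign}\ip\xi z$. Since $Vz-\lambda_2z=(\lambda_1-\lambda_2)\ip{\xi'}z\,\xi$, there is $w>0$ with
\[
Vz+w\lambda_1\sigma\xi=\lambda_2z .
\]
Note that $\ip z{z-\sigma\xi}_G=1+a+\Lambda b$. Enlarge the polar groups to
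\[
N_\sigma=\big\lceil we^{\beta(1+a+\Lambda b)}\big\rceil,\qquad N_{-\sigma}=\big\lceil e^{\beta\Lambda b}\big\rceil .
\]
Both sizes exceed the previous ones, by the choice of $\Lambda$. Interpolating their logarithms linearly respects the
bound assumed in the previous step.

For a new token at $z$, compare the weight of each group with the self-weight. For the group at $\sigma\xi$ the ratio
tends to $w$. For the other polar group it is $(1+o(1))e^{-\beta(1-a)}$. For the token near $z_j$, $j<r$, it is
exponentially small, because $\norm{z_j}_G<\norm z_G$. Use the chart from the proof of Lemma~\ref{lem:plant}. The field,
divided by $\beta p$, converges in $C^1$ to
\[
v\mapsto\Pp_z\big(Vz+w\lambda_1e^{\ip v{\sigma\xi-2z}_G}\sigma\xi\big),\qquad v\in z^\perp\cap E .
\]
This function vanishes at $0$, where its derivative is
\[
w\lambda_1\ip{\Pp_z\sigma\xi}{\sigma\xi-2z}_G=w\lambda_1b\,(1-2\Lambda a)<0 .
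\]
So the field has a zero at $z+o(1/\beta)$ with negative derivative along the circle. There $\alpha/p\to\lambda_2$, so the
remaining Jacobian eigenvalues $p\lambda_j-\alpha$, $j\ge3$, are negative as well. By Lemma~\ref{lem:jac}, the final
configuration is a hyperbolic sink. We can take $Q=K=G^{1/2}$.
\end{proof}

\begin{remark}[Relation to \citet{nguyen2026two}]
The two-cluster results of that paper assume $Q^\T K=\diag(m_0,m_1I+\mathcal B)$ in an eigenbasis of a symmetric $V$,
with $\mathcal B$ skew, $m_0>0$ and $m_1<m_0+1/(2\beta)$. The matrix of Theorem~\ref{thm:main} has $G_{12}\ne0$, and that
of Theorem~\ref{thm:every} has $m_1-m_0=\Lambda>1/2$. Their reduction to a coordinate plane concerns a token all of whose
predecessors converge to $\pm\xi$. Theorem~\ref{thm:main} shows that no such reduction holds for whole sequences.
\end{remark}

\section{Discussion}\label{sec:discussion}

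\paragraph{What the results do and do not say.} We have described stable limits that exist in the single-head model
\eqref{eq:csa}. Their basins are open, but we give no lower bound on the measure of these basins, and we make no claim
about typical initializations or trained networks. The sequences are very long: $\log n$ is of order $\beta^3$ in
Theorem~\ref{thm:main} and of order $\beta$ in Theorem~\ref{thm:every}. We do not know the shortest length that supports a
given pattern. In Theorem~\ref{thm:main} the weights depend on the accuracy, and $V$ tends to the identity as
$\beta\to\infty$. Which measures can be approximated for a fixed $V$ remains open. The single-cluster conjecture for a
repeated top eigenvalue is not addressed here.

\paragraph{Related work.} The closest work is \citet{yi2026attention}. We use its description of the Jacobian, and its
balance between self-attention and the pull of a predecessor underlies Lemma~\ref{lem:plant} and
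Theorem~\ref{thm:every}. Its Corollary~4.4 already gives an off-axis two-token sink for every planar diagonal $V$ with
distinct positive eigenvalues. Theorem~\ref{thm:every} adds nonsymmetric value matrices and any number of prescribed
clusters.

For $V=I$, states with many clusters are known to last for a long time, both without a mask
\citep{geshkovski2024dynamic} and with one \citep{karagodin2024clustering}. We share with these works the use of
exponentially weak attention between separated clusters. Their states are metastable, whereas ours are asymptotically
stable. \citet{altafini2025multistability} studies multistability without a mask, and \citet{wu2024role} study how masks
and normalization affect rank collapse. \citet{gao2026clustered} analyse stable states with many clusters in a limit
where the dimension grows with the number of tokens.

Transformers can be steered to prescribed outputs by changing their layers with depth
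\citep{agrachev2024generic,geshkovski2024measure}. In Theorem~\ref{thm:main} the weights are constant and do not depend
on the target, and the control acts along the token index. Two further ingredients are classical: the diagonal
stabilization of \citet{fisher1958}, and the use of shortest-path distances to solve difference constraints such as
\eqref{eq:adm}.

\appendix

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

In this appendix $x_k$ denotes the $k$-th coordinate of $x$. Let $\gamma=1/10$, and define a positive definite matrix
$G^0$ by
\[
x^\T G^0x=\gamma\,\ell(x)^2+\sum_{k\ge2}x_k^2,\qquad \ell(x)=x_1+\frac12\sum_{k\ge2}x_k .
\]
Its entries are $G^0_{11}=\gamma$, $G^0_{1k}=\gamma/2$, $G^0_{kk}=1+\gamma/4$ and $G^0_{kl}=\gamma/4$, for distinct
$k,l\ge2$. Properties (G3)--(G5) are open conditions on $G$; for (G4), divide the two inequalities by $t$ and use
compactness. We verify these three properties for $G^0$, and then perturb $G^0$ to obtain (G1) and (G2).

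Call $\pm e_1$ the \emph{inner} vertices of $Z$, and call the others \emph{outer}. The edge between the inner vertices
costs $4\gamma$. An edge between outer vertices costs at least $2$. If $x$ is a unit vector with $x_1=0$ and
$\abs{\ell(x)}\le1/\sqrt2$, then
\begin{equation}\label{eq:inner}
1<q(x,\pm e_1)=1+\gamma(\ell(x)\mp1)^2<1+3\gamma .
\end{equation}
This covers the outer vertices and, if $d\ge3$, the arc from $e_{d-1}$ to $e_d$.

\emph{Property (G3).} The level is $1+\gamma/4$ at the inner vertices and $2$ at the outer ones. The difference is less
than $1$, so \eqref{eq:inner} gives admissibility.

\emph{Property (G4).} Put $g=\ip ab_G>0$. For every $d$ we have $\norm a_G^2\ge2g$ and $\norm b_G^2\ge2g$. Write
$S=\sin t$ and $C=\cos t$, so that $1-C\le S$. Then
\[
\ip{x-b}a_G\ge2gS-g(1-C)\ge gS,\qquad
\ip{x-b}{x'}_G\ge g\big(2S-S^2-C(1-C)\big)\ge(2-\sqrt2)gS .
\]
In particular $q(x(t),b)$ increases strictly, up to $q(a,b)$.

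A walk as in (G4) has an edge that enters $Z\setminus\{a,b\}$ and another that leaves it. If $d\ge3$, each of these costs
more than $1$, while $q(a,b)=2$. If $d=2$, every edge between distinct points of $Z$ with an outer endpoint costs at
least $q(a,b)$. A walk that uses such an edge therefore costs more than $q(a,b)$. If the walk uses none, all its points
after $x(t)$ are inner, and $b=e_1$. Since $\ell(x(t))>0$, its first edge costs at least $q(x(t),e_1)$. It also has a later
edge of cost $4\gamma$.

\emph{Property (G5).} The edges from $e_\ast$ to $e_{d-1}$ and $e_d$ are direct, by (G4) and $q(e_\ast,b)<q(a,b)$. For the
remaining edges, let $x=e_d$, or let $x=e_\ast$ and $d\ge3$. Every edge in $Z\cup\{x\}$ costs at least $4\gamma$, since
$2-\sqrt2>4\gamma$. A path with two or more edges from $x$ to an inner vertex therefore costs more than $1+4\gamma$. By
\eqref{eq:inner}, this exceeds the cost of the single edge.

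Now let $y$ be an outer vertex orthogonal to $x$. Then
\[
q(x,y)=2+\gamma(\ell(x)-\ell(y))^2<2+2\gamma .
\]
Any other path from $x$ to $y$ either ends with an edge between outer vertices, or contains two edges of the type
\eqref{eq:inner}. So it costs at least $2+4\gamma$, unless it is $x,\sigma e_1,y$ with $\sigma=\pm1$. That path costs
$2+\gamma(\ell(x)-\sigma)^2+\gamma(\ell(y)-\sigma)^2$. This exceeds $q(x,y)$, because $\ell(x)-\sigma$ and $\ell(y)-\sigma$ are
nonzero and have the same sign.

\emph{Properties (G1) and (G2).} Let $G_{[r]}$ denote the leading $r\times r$ block of $G$. For small
$\delta,\tau\ge0$, put $G_{11}=\gamma$ and $G_{kk}=G^0_{kk}+k\delta$ for $k\ge2$. For $k=2,\dots,d$ in turn, determine the
entries $G_{lk}=G_{kl}$, $l<k$, from
\begin{equation}\label{eq:columns}
(G_{1k},\dots,G_{rk})\,G_{[r]}^{-1}\one=\frac12-(-1)^r\frac\tau k,\qquad r=1,\dots,k-1,
\end{equation}
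where $\one$ is the all-ones vector. This linear system is triangular. Its $r$-th diagonal coefficient is the last entry
of $G_{[r]}^{-1}\one$. At $G^0$, that entry is $1/\gamma$ for $r=1$ and $1/2$ for $r\ge2$. For $\tau=0$ the system is solved by
$G_{lk}=G_{l1}/2=G^0_{lk}$. So $G$ is well defined and continuous for small $(\delta,\tau)$, and it equals $G^0$ at $(0,0)$.

Fix a small $\delta>0$. At $\tau=0$, the numbers $G_{kl}$ and $G_{kk}-G_{kl}$ are positive for $l<k$, and the latter
increases by $\delta$ when $k$ increases by one. Positivity and strict monotonicity persist for small $\tau>0$. The case
$r=1$ of \eqref{eq:columns} gives $G_{1k}=\gamma(\frac12+\frac\tau k)$ for $k\ge2$. Together with $G_{11}=\gamma$, this gives
$G_{1d}<G_{1l}<2G_{1d}$ for all $l<d$, which completes (G1). Finally, by the matrix determinant lemma and
\eqref{eq:columns}, the $r$-th leading minor of $M^{(k)}$ is
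\[
\det\big(G_{[r]}-2\,\one\,(G_{1k},\dots,G_{rk})\big)=(-1)^r\,\frac{2\tau}k\,\det G_{[r]} .
\]
This proves (G2). \qed

\end{document}
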